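# The Cost of Hidden Variables in Multimodal Learning: Minimax χ² Rates, up to Logarithms, for Every Fixed Latent Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependency structure among modalities is expected to reduce the training sample size to roughly its number of parameters. We study this expectation under the Pearson χ² testing loss, which has the true distribution in the denominator, and show that hidden variables overturn it. Consider any fixed tree of observed and hidden discrete variables, with fixed hidden cardinalities and arbitrary finite observed alphabets. We define an explicit combinatorial quantity $D$ and prove that the minimax loss from $n$ samples is $D/n$ up to a polylogarithmic factor, once $n$ exceeds $D$ by such a factor. For $k$ modalities with $m$ values each, conditional independence given an observed $r$-valued label has $D=rm$, while hiding the label gives $D=m^{\min(r,k)}$. Inhomogeneous hidden Markov models have $D=m^2$ with two hidden states and $D=m^k$ with three. For the hidden-label model we also allow $k$ to grow. At fixed $r\ge2$ and fixed small accuracy, its sample complexity is $(km)^r$ up to one logarithmic factor, uniformly in $k\ge r$ and $m$.

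## 1 Introduction

Multimodal learning has to estimate a joint distribution whose sample space is far larger than the training set. Dependency structures make this possible. For example, if the modalities are independent given the label, then modalities from different samples of one class can be recombined into new valid samples.

The paper *A Mathematical Framework for Characterizing Dependency Structures in Multimodal*, which we call the CODES paper after its algorithm, quantifies this effect for an observed label. It evaluates estimators by their expected Pearson χ²-divergence from the truth. Its analysis identifies three factors: the sample size, the fitness of the structure, and a task complexity, which it interprets as a parameter count. Other structures are left open.

In many multimodal problems, however, the variables that explain the dependence are never recorded. A scene may generate both audio and video, or an unobserved emotional state may evolve through a dialogue. For Hellinger loss, such variables cause no statistical difficulty, since the parameter count still bounds the sample size up to a logarithm. The χ² loss asks for more. It guarantees that every event that is rare under the truth stays rare under the estimate. In particular, the estimate must never generate an impossible combination of modalities.

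We determine the task complexity under this loss for tree structures with hidden variables. A hidden variable with $r$ states can forbid one combination of values of $r$ modalities while changing nothing else, and several hidden variables can cooperate to forbid longer combinations. An estimator must rule out these exceptions from the data. Our main result is that, up to logarithms, doing so is the entire cost. Our contributions are as follows:

- For every fixed tree with fixed hidden cardinalities, we give the minimax χ² loss up to a polylogarithmic factor, uniformly in the observed alphabets, once the sample size passes the resulting threshold. The estimator also tolerates a small multiplicative misfit of the structure.

- We prove a local-to-global inequality for latent trees. It bounds the probability of a complete configuration from below using only low-order probabilities. It requires no identifiability, separation or positivity assumption.

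- For modalities that are independent given one hidden variable with $r$ states, we prove that the sample complexity is $(km)^r$ up to one logarithm. Here $r$ and the accuracy are fixed, while $k\ge r$ and $m$ are arbitrary.

All proofs are given in the supplementary material at the end.

## 2 Problem Formulation and Analysis

In this section, we define the models and the loss, introduce the task complexity, and state the results.

**Notation:** Let $T=(V,E)$ be a tree. Its *observed* nodes $1,\dots,k$, with $k\ge2$, include all the leaves. Node $i$ takes values in an alphabet $\mathcal X_i$ of size $m_i\ge2$, and $\mathcal X=\prod_i\mathcal X_i$. Every other node $v$ is *hidden* and has $r_v\ge2$ states. We write $\omega$ for the hidden states.

The model $\mathcal M$ consists of the marginals on $\mathcal X$ of all distributions $p(x,\omega)$ proportional to a product of nonnegative functions, one for each edge. Equivalently, after rooting $T$, the distribution $p$ is a product of arbitrary conditional probability tables. Let $d$ be the total number of entries in these tables. We write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

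**Definition 1.** *The loss of $Q$ under the truth $P$, and the minimax testing loss from $n$ i.i.d. samples, are*
$$\chi^2(P,Q)\triangleq\sum_x\frac{(P(x)-Q(x))^2}{P(x)},\qquad \mathcal R_n\triangleq\inf_{\hat P}\sup_{P\in\mathcal M}\mathbb E\,\chi^2(P,\hat P),$$
*where $0/0=0$ and $a/0=\infty$ for $a>0$. The estimate may be any distribution on $\mathcal X$. The sample complexity $N(\varepsilon)$ is the least $n\ge1$ for which some estimator has loss at most $\varepsilon$ with probability at least $0.9$ under every $P\in\mathcal M$.*

We say that $P$ has *misfit* at most $\gamma$ if $e^{-\gamma}P_0\le P\le e^{\gamma}P_0$ for some $P_0\in\mathcal M$.

### 2.1 Task Complexity of a Latent Tree

Cutting $T$ at its observed nodes divides the edges into *pieces*. A piece is either one edge between observed nodes, or a subtree with observed leaves and hidden interior. The *branches* of a node $v$ are the components of $T-v$.

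**Definition 2.** *A set $S$ of observed nodes is admissible if it lies in one piece and meets at most $r_v$ branches of each hidden node $v$. The task complexity is*
$$D\triangleq\max_{S\ \mathrm{admissible}}\ \prod_{i\in S}m_i .$$

**Theorem 3.** *Fix $T$, its hidden nodes and their cardinalities. There are constants $C,b,\gamma_0>0$, independent of the observed alphabets, such that whenever $n\ge3$ and $n\ge CD\log^b n$,*
$$\frac{D}{Cn}\le\mathcal R_n\le\frac{CD\log^b n}{n}. \tag{1}$$
*In this range of $n$, one estimator satisfies*
$$\mathbb E\,\chi^2(P,\hat P)\le C\Big(\gamma^2+\frac{D\log^b n}{n}\Big) \tag{2}$$
*for every $P$ with misfit at most $\gamma\le\gamma_0$. Moreover, $N(\varepsilon)\ge D/2$ for every tree and every $\varepsilon\le1/8$.*

Equation (2) contains the same three factors as the analysis of the CODES paper. The difference is that $D$ can be far larger than the parameter count.

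**Corollary 4.** *Suppose that $k$ modalities take $m$ values each. For fixed $k$ and $r$, equation (1) holds, in its range of $n$, with the following values of $D$.*

| Structure | Parameters | $D$ |
|---|---|---|
| Independent given an observed $r$-valued label | $O(m)$ | $rm$ |
| Independent given a hidden $r$-valued label | $O(m)$ | $m^{\min(r,k)}$ |
| Inhomogeneous hidden Markov model, two states | $O(m)$ | $m^2$ |
| Inhomogeneous hidden Markov model, three states | $O(m)$ | $m^k$ |

In the first row the label is an additional observed node, and every piece is an edge. In the second row the admissible sets are those of size at most $r$. In a hidden Markov model, any three leaves lie in three different branches of some hidden node, and no node has more than three branches. This gives the last two rows.

Two cases illustrate the result.

*Case 1: the value of a label.* In Hellinger distance, $O(m\log m)$ samples suffice for constant accuracy whether or not the label is recorded (Lemma 6). Under the χ² loss, recording it reduces the sample size from about $m^{\min(r,k)}$ to about $m$.

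*Case 2: a structure with no benefit.* The empirical distribution has expected loss at most $(m^k-1)/n$ under every distribution. The three-state hidden Markov model has only $O(km)$ parameters, yet it requires $m^k/2$ samples for every $k$ and $m$. The two-state model, for fixed $k$, needs only about as many samples as a single pair of modalities.

### 2.2 A Growing Number of Modalities

The constants in (1) depend on the tree. For the hidden-label model, we also determine the dependence on $k$.

**Theorem 5.** *Let $\mathcal M$ be the mixtures of $r\ge2$ product distributions on $\{1,\dots,m\}^k$, where $k\ge r$ and $m\ge2$. For every $0<\varepsilon\le1/8$,*
$$\frac12\Big(\frac{k(m-1)}{r}\Big)^r\le N(\varepsilon)\le C(r,\varepsilon)\,(km)^r\log(km).$$

Both theorems remain true for the reverse divergence $\mathrm{KL}(\hat P\|P)$. Their lower bounds also hold when the truth is assumed strictly positive, as it is in the CODES paper. Section A verifies both remarks.

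## 3 An Estimator with Certified Support

In this section, we construct the estimator in Theorem 3. It first fits the model in Hellinger distance. It then deletes every configuration whose probability cannot be certified by low-order counts. We use three independent samples of size $n$ each, which affects only the constants.

### 3.1 Pilot Estimate and Cells

Let $\mathcal G\subset\mathcal M$ be the finite family in which every row of every table is proportional to a vector with entries in $\{1,\dots,n^3+1\}$. The *pilot* $\hat Q$ maximizes the likelihood of the first sample over $\mathcal G$. It satisfies the following standard bound.

**Lemma 6.** *If $n\ge d$ and $P$ has misfit at most $\gamma\le1$, then for all $u>0$,*
$$\mathbb E H^2(P,\hat Q)\le\gamma^2+\frac{10d\log n}{n},\qquad \Pr\Big[H^2(P,\hat Q)>\gamma+\frac{10d\log n+2u}{n}\Big]\le e^{-u}.$$

We identify a piece with its set $J$ of observed nodes. If the piece has hidden nodes, each $i\in J$ has one neighbor $v(i)$ in it. The *type* of $a\in\mathcal X_i$ in this piece is the vector
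$$\big(\lfloor\log_2\hat Q(x_i=a\mid\omega_{v(i)}=h)\rfloor\big)_h .$$
In a piece without hidden nodes, all symbols have the same type. Let $U^J_i(x)$ be the set of symbols with the type of $x_i$.

The *cells* of $x$ are the sets $\{y:y_i=x_i\}$ for observed $i$, together with
$$B_{J,S}(x)=\{y:\ y_i=x_i\text{ for }i\in S,\quad y_i\in U^J_i(x)\text{ for }i\in J\setminus S\}$$
for every piece $J$ and every admissible $S\subseteq J$, including $S=\emptyset$. The main structural result is that these cells control $P(x)$ from below.

**Lemma 7 (Local-to-global inequality).** *There is $A\ge1$, depending only on the tree and the hidden cardinalities, with the following property. For every $\hat Q\in\mathcal G$, every $P$ with misfit at most one, and every $x$,*
$$P(x)\ge e^{-A(1+t(x))}\hat Q(x),\qquad t(x)\triangleq\max_{B\text{ a cell of }x}\Big|\log\frac{P(B)}{\hat Q(B)}\Big|.$$

The inequality is necessarily one-sided. A spare hidden state can multiply the mass of one point by a large factor while barely changing its cells.

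### 3.2 The Algorithm

Set $L=\max\{6A,\,36(k+3)\log n\}$.

**Algorithm 1** Estimation with certified support

1. Compute $\hat Q$ and its cells from the first sample.
2. Accept a cell $B$ if $n\hat Q(B)\ge L$ and its count in the second sample lies in $[\,n\hat Q(B)/3,\ 3n\hat Q(B)\,]$.
3. Let $G$ be the set of points all of whose cells are accepted.
4. If $\hat Q(G)\ge1/2$, return $\hat Q(\cdot\mid G)$. Otherwise return the empirical distribution of the third sample.

By Lemma 7, a point that the pilot overestimates by a factor $K$ survives with probability $O(1/K)$. This cancels the denominator of the χ² loss and reduces it to the Hellinger loss. The price is the deleted mass, which is about $1/n$ per cell.

## 4 Related Work

We discuss earlier work in three groups.

**Learning Dependency Structures.** Latent trees and mixtures of products have been studied in total variation and in $\mathrm{KL}(P\|\hat P)$, mainly for their computational difficulty (Cryan et al., 2001; Mossel & Roch, 2006; Feldman et al., 2008). Those losses allow a small mass outside the true support. Jia et al. (2023) compare stronger divergences with Hellinger distance for Gaussian mixtures with compactly supported mixing distributions. Zhang & Volgushev (2026) obtain asymptotic χ² rates for Gaussian and Poisson mixtures. To our knowledge, minimax rates for the present loss were not known for discrete models with hidden variables.

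**Learning without Invalid Outputs.** Hanneke et al. (2018), Kalai & Vempala (2024) and Kalavasis et al. (2025) study the conflict between covering a distribution and avoiding invalid outputs. The closest precedent for our exponent is one-sided concept learning (Natarajan, 1987). An $r$-term DNF is an $r$-CNF (Pitt & Valiant, 1988), and $r$-CNFs can be learned from positive examples (Valiant, 1984). That argument controls the support of a mixture. The χ² loss also requires control of every small positive probability, which is the work done in our upper bounds. Our lower-bound argument is a distributional analogue of the star sets of Hanneke & Yang (2015).

**Techniques.** The relation between domain size and local consistency is classical for hard constraints (Dechter, 1992). Lemma 7 is a weighted counterpart, in which factors can be large as well as small. Its proof replaces sums by maxima, as in Pachter & Sturmfels (2004). Lemma 6 follows the likelihood argument of Barron & Cover (1991).

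## 5 Discussion

For a fixed latent tree, the task complexity under the χ² testing loss is the number of combinations that the structure can forbid individually. Hidden cardinalities therefore enter the exponent of the sample size, although they change the parameter count only by a constant factor.

**Limitations and Future Work.** The results are statistical, and the pilot is found by exhaustive search. The constants and the power of the logarithm in Theorem 3 grow with the tree. In particular, we do not show that two-state hidden Markov models have sample complexity polynomial in their length. The upper bound in Theorem 5 holds in probability, and its constant grows rapidly with $r$ and $1/\varepsilon$. Hidden graphs with cycles remain open.

# Supplementary Material

## A Lower Bounds

**Lemma 8.** *Let $P$ be a product distribution, $S$ a nonempty admissible set, and $a$ an assignment to $S$ with $P(x_S=a)<1$. Then $P(\cdot\mid x_S\ne a)\in\mathcal M$.*

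*Proof.* The factors of $P$ can be absorbed into edge functions. It therefore suffices to write $\mathbb 1\{x_S\ne a\}$ as a sum, over the hidden states of the piece containing $S$, of a product of edge functions. This is immediate if the piece is one edge.

Otherwise root the piece at some $i_0\in S$. Call a child *active* if its subtree meets $S$. A hidden node $v$ has $c_v\le r_v-1$ active children, because its branch toward the root also meets $S$. Number these children, and allow $v$ only the states $0,\dots,c_v$. An active child *matches* if it is a hidden node in state $0$, or a leaf $i$ with $x_i=a_i$.

On the edge from $v$ to its $j$-th active child, impose the following constraint:

- if $\omega_v=0$ or $\omega_v>j$, the child matches;
- if $\omega_v=j$, the child does not match.

For each $x$ there is exactly one solution: $\omega_v$ is the index of the first active child that does not match, or $0$ if all match. By induction, $\omega_v=0$ exactly when $x$ agrees with $a$ below $v$. Finally, on the root edge, forbid $x_{i_0}=a_{i_0}$ together with state $0$. ∎

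**Lemma 9.** *Suppose $P\in\mathcal M$ and $P(W)\ge4\varepsilon$. Suppose that for each $x\in W$ some $P^x\in\mathcal M$ has $P^x(x)=0$ and $\mathrm{TV}(P,P^x)\le p$. Then $N(\varepsilon)\ge1/(2p)$.*

*Proof.* Take an estimator that succeeds with $n$ samples. Since $\chi^2(P,\hat P)\ge P(\hat P=0)$, success under $P$ implies $P(W\cap\{\hat P>0\})\ge\frac34P(W)$. By averaging, some $x\in W$ has $\Pr_P[\hat P(x)>0]\ge0.675$. Under $P^x$ this event gives infinite loss, so its probability is at most $0.1$. Hence $np\ge0.575$. ∎

We apply Lemma 9 to product distributions, with $P^x=P(\cdot\mid y_S\ne x_S)$. This distribution belongs to $\mathcal M$ by Lemma 8, and its distance from $P$ is $P(y_S=x_S)$.

**Lower bounds in Theorem 3.** Let $S$ attain $D$ and let $\varepsilon\le1/8$. The uniform distribution with $W=\mathcal X$ gives $N(\varepsilon)\ge D/2$.

Next, for each $i\in S$, spread mass $(4\varepsilon)^{1/|S|}$ evenly over $m_i-1$ *light* symbols, and put the rest on the remaining symbol. Let $W$ be the event that all coordinates in $S$ are light. Then
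$$N(\varepsilon)\ge\frac{\prod_{i\in S}(m_i-1)}{8\varepsilon}\ge\frac{2^{-k}D}{8\varepsilon}.$$
For $n\ge D$, take $\varepsilon=2^{-k}D/(9n)$, so that $N(\varepsilon)>n$. Markov's inequality gives $\mathcal R_n\ge2^{-k}D/(90n)$.

**Lower bound in Theorem 5.** In each coordinate, spread mass $r/k$ evenly over $m-1$ light symbols. Let $W$ be the event that at least $r$ coordinates are light. A binomial distribution with integer mean has that mean as a median, so $P(W)\ge1/2$. For $x\in W$, let $S$ consist of $r$ of its light coordinates. Lemma 9 applies with $p=(r/(k(m-1)))^r$, unless $p=1$, in which case the claim is trivial. ∎

**The remarks after Theorem 5.** The loss is lower semicontinuous in $P$, and strictly positive distributions are dense in $\mathcal M$. By Fatou's lemma, a guarantee for all positive members of $\mathcal M$ extends to all members.

Also, $P(\hat P=0)\le\mathrm{KL}(\hat P\|P)\le\chi^2(P,\hat P)$, and this KL divergence is infinite when $\hat P$ puts mass on a zero of $P$. All upper and lower bounds therefore transfer to it.

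## B The Local-to-Global Inequality

**Lemma 10.** *For $h=1,\dots,r$, let $q_h(S)=w_h+\sum_{i\in S}\ell_i(h)$ be real functions on the subsets of a finite set. Suppose $|\max_hq_h(S)|\le t$ whenever $|S|\le r$. Then there are $h$ and $S$ with*
$$|S|\le r-1,\qquad q_h(S)\ge-t,\qquad |\ell_i(h)|\le2t\ \text{ for all }i\notin S.$$

*Proof.* Say that $i$ *kills* $h$ if $\ell_i(h)<-2t$. If $|S|\le r$ and some $i\in S$ kills $h$, then
$$q_h(S)<q_h(S\setminus i)-2t\le-t .$$

Start with $S=\emptyset$ and choose $h$ with $q_h(S)\ge-t$. No element of $S$ kills $h$. If another element does, add it to $S$ and repeat. Each step kills a new index. After $r$ steps all indices would be killed, giving $\max_hq_h(S)<-t$.

The procedure therefore stops with $|S|\le r-1$ and an index $h$ that nothing kills. For $i\notin S$ we also have $\ell_i(h)=q_h(S\cup i)-q_h(S)\le2t$. ∎

Now consider a piece with leaf set $J$, where $|J|\le k$, and with $g\ge1$ hidden nodes. A *score* on it is a function
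$$q(S)=\max_\omega\Big\{\sum_v\theta_v(\omega_v)+\sum_{uv}\theta_{uv}(\omega_u,\omega_v)+\sum_{i\in S}\ell_i(\omega_{v(i)})\Big\},\qquad S\subseteq J.$$
The first two sums range over hidden nodes and the edges between them, and all terms are real.

**Lemma 11.** *If a score satisfies $|q(S)|\le t$ for every admissible $S$, then $q(J)\ge-(2k+1)^gt$.*

*Proof.* For $g=1$, this follows from Lemma 10. For $g>1$, choose a hidden node $v$ with exactly one hidden neighbor $u$. Let $I$ be the set of leaves adjacent to $v$, so $|I|+1\le k$. Form a smaller piece by deleting $I$ and regarding $v$ as a leaf $*$.

Let $q_h(S)$ be the maximum defining $q(S)$, restricted to $\omega_v=h$. For $O\subseteq J\setminus I$ and $S\subseteq I$,
$$q_h(O\cup S)=q_h(O)+\sum_{i\in S}\ell_i(h). \tag{3}$$
Call a state $h$ of $v$ *tame* if $|\ell_i(h)|\le2t$ for all but at most $r_v-1$ leaves $i\in I$. This notion does not depend on $O$. Define
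$$q'(O)=q(O),\qquad q'(O\cup *)=\max_{h\text{ tame}}q_h(O\cup I).$$
We show that tame states exist, and that $|q'|\le(2k+1)t$ on the admissible sets of the smaller piece. The bound is immediate for sets that omit $*$.

Suppose $O\cup*$ is admissible. In the original piece, $O\cup S$ is then admissible for all $S\subseteq I$ with $|S|\le r_v-1$. Every $S\subseteq I$ with $|S|\le r_v$ is admissible as well.

For the lower bound, treat $O$ as one additional element $o$, with $\ell_o(h)=q_h(O)-q_h(\emptyset)$. By (3) and the preceding paragraph, Lemma 10 applies on $I\cup\{o\}$ with $r=r_v$. It gives a tame state $h$ with
$$q_h(O\cup I)\ge-t-2t(|I|+1)\ge-(2k+1)t .$$
The case $O=\emptyset$ shows that tame states exist.

For the upper bound, let $h$ be tame, with exceptional leaves $S$. Then $q_h(O\cup I)\le q_h(O\cup S)+2t|I|\le(2k+1)t$.

It remains to check that $q'$ is a score. For a state $s$ of $u$, put
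$$\mu_0(s)=\max_h\{\theta_v(h)+\theta_{uv}(s,h)\},\qquad \mu_1(s)=\max_{h\text{ tame}}\Big\{\theta_v(h)+\theta_{uv}(s,h)+\sum_{i\in I}\ell_i(h)\Big\}.$$
Then $q'$ is obtained by adding $\mu_0$ to $\theta_u$ and setting $\ell_*=\mu_1-\mu_0$. By induction,
$$q(J)\ge q'((J\setminus I)\cup*)\ge-(2k+1)^gt .\qquad∎$$

**Proof of Lemma 7.** Replacing $P$ by $P_0$ changes every log-probability by at most one, so we may assume $P\in\mathcal M$. We may also assume $t=t(x)<\infty$ and, by continuity, that all tables of $P$ are positive.

Fix a piece $J$ with hidden nodes. Write $U_i=U^J_i(x)$, and let $P_J,\hat Q_J$ be the marginals on $J$. Define
$$F(S)=\frac{P(B_{J,S}(x))}{\hat Q_J(x_J)\prod_{i\in J\setminus S}|U_i|}=\frac1{\hat Q_J(x_J)}\sum_\omega p(\omega)\prod_{i\in S}p(x_i\mid\omega_{v(i)})\prod_{i\in J\setminus S}\frac{p(U_i\mid\omega_{v(i)})}{|U_i|},$$
where $\omega$ ranges over the hidden states of the piece, and $S$ is any subset of $J$.

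By the definition of types, $\hat Q_J$ varies by a factor of at most $2^k$ on $\prod_iU_i$. Hence $|\log F(S)|\le t+k\log2$ for admissible $S$.

The hidden nodes of the piece form a subtree, so $p(\omega)$ factorizes over it. The logarithm of the largest term of $F(S)$ is therefore a score $q(S)$, and
$$0\le\log F(S)-q(S)\le\sum_v\log r_v .$$
Lemma 11 gives $P_J(x_J)/\hat Q_J(x_J)=F(J)\ge e^{-A'(1+t)}$ for a constant $A'\ge1$. The same bound holds for a piece that is one edge, since $J$ itself is then admissible.

Finally, the tree factorization gives
$$P(x)=\frac{\prod_JP_J(x_J)}{\prod_{i=1}^kP_i(x_i)^{\deg(i)-1}},$$
and likewise for $\hat Q$. The one-coordinate cells give $P_i(x_i)\le e^t\hat Q_i(x_i)$. Multiplying these bounds proves the lemma. ∎

## C The Upper Bound in Theorem 3

**Proof of Lemma 6.** We have $\log|\mathcal G|\le4d\log n$. Replace each row $(p_a)$ in the tables of $P_0$ by the row proportional to $(\lfloor n^3p_a\rfloor+1)$. Rows have at most $n$ entries, so every entry retains at least a fraction $1-n^{-2}$ of its value. Since $|V|\le n$, this gives $Q^*\in\mathcal G$ with $Q^*\ge(1-1/n)P_0$.

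Let $X^1,\dots,X^n$ be the sample and put $\Lambda=\sum_j\log(P/P_0)(X^j)$. The pilot satisfies $\prod_j(\hat Q/P)(X^j)\ge e^{-\Lambda}/4$. For each fixed $Q$,
$$\mathbb E\prod_j\sqrt{(Q/P)(X^j)}\le e^{-nH^2(P,Q)/2}.$$
Summing over $\mathcal G$ yields
$$\mathbb E\exp\big((nH^2(P,\hat Q)-\Lambda)/2\big)\le2|\mathcal G| .$$
Always $\Lambda\le n\gamma$. With $z=\log(P/P_0)$, we also have $\mathbb E\Lambda=n\,\mathbb E_P[z-1+e^{-z}]\le n\gamma^2$. Jensen's inequality and Markov's inequality give the two claims. ∎

**Proof of (2).** Constants denoted by $C$ depend only on the tree and the hidden cardinalities. Singletons and edges between observed nodes are admissible, so $d\le CD$ and $|\mathcal X|\le D^k\le n^k$.

Every table entry of $\hat Q$ is at least $n^{-5}$. Hence a node $i$ has at most $(C\log n)^{r_{v(i)}}$ types in a piece. The cells form a constant number $\beta$ of partitions of $\mathcal X$, each with at most $M=CD\log^{b-1}n$ cells, for a constant $b\ge1$. By the assumption on $n$, we may take $\beta ML/n$ and $d\log n/n$ to be smaller than any prescribed constant.

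In Steps 1–3 we condition on $\hat Q$ and write $H^2=H^2(P,\hat Q)$.

*Step 1: overestimated points rarely survive.* Consider a cell with $\mu=n\hat Q(B)\ge L$ and $t=|\log(P(B)/\hat Q(B))|\ge5$. We apply Chernoff's bounds.

- If $nP(B)=\mu e^{-t}$, the cell is accepted with probability at most $(3e^{1-t})^{\mu/3}\le e^{-tL/6}$.
- If $nP(B)=\mu e^{t}$, it is accepted with probability at most $\exp(-\mu e^t/8)\le e^{-tL/6}$.

Cells with $\mu<L$ or $P(B)=0$ are never accepted. Since $L\ge6A$, every $x$ satisfies $\Pr[x\in G]\le e^{-A(t(x)-5)}$. By Lemma 7,
$$\Pr[x\in G]\le e^{6A}\frac{P(x)}{\hat Q(x)}. \tag{4}$$
In particular, $G$ lies in the support of $P$ almost surely.

*Step 2: little mass is deleted.* Call a cell *regular* if $n\hat Q(B)\ge L$ and $P(B)/\hat Q(B)\in[1/2,2]$. By Chernoff's bounds, a regular cell is rejected with probability at most $2e^{-L/36}$. There are at most $n$ cells, so all regular cells are accepted with probability at least $1-n^{-k-1}$.

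A cell with ratio outside $[1/2,2]$ satisfies $P(B)\le12(\sqrt{P(B)}-\sqrt{\hat Q(B)})^2$. In one partition, these cells have total mass at most $12H^2$. Every other irregular cell has mass at most $2L/n$. Thus, with probability at least $1-n^{-k-1}$,
$$P(G^c)\le\beta\,(12H^2+2ML/n). \tag{5}$$

*Step 3: the unnormalized loss.* Let $\tilde P=\hat Q\,\mathbb 1_G$ and $\Delta=\sum_x(\tilde P-P)^2/P$. Then
$$\Delta\le P(G^c)+2\sum_{x\in G}\big(\sqrt{\hat Q(x)}-\sqrt{P(x)}\big)^2\Big(1+\frac{\hat Q(x)}{P(x)}\Big).$$
By (4) and (5), $\mathbb E[\Delta\mid\hat Q]\le C(H^2+ML/n)$. Lemma 6 then gives $\mathbb E\Delta\le C(\gamma^2+D\log^bn/n)$.

*Step 4: normalization.* Let $Z$ be the total mass of $\tilde P$. If $Z\ge1/2$, then
$$\chi^2(P,\tilde P/Z)=\frac{\mathrm{Var}_P(\tilde P/P)}{Z^2}\le4\Delta. \tag{6}$$

We have $1-Z=\hat Q(G^c)\le2P(G^c)+2H^2$. Combine (5) with Lemma 6 for $u=(k+1)\log n$. For small enough $\gamma_0$, this gives $\Pr[Z<1/2]\le2n^{-k-1}$. The empirical distribution of the third sample is independent of this event and has expected loss at most $|\mathcal X|/n\le n^{k-1}$. It therefore contributes at most $2/n^2$.

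This proves (2). Taking $\gamma=0$ gives the upper bound in (1). ∎

## D The Upper Bound in Theorem 5

The constant in Lemma 7 grows with $k$. Here we replace the pointwise inequality by a moment inequality that is uniform in $k$.

Put $s=km$ and $\alpha=\varepsilon/(30(r+3))$. Use two samples of size $n=\lceil C_*s^r\log s\rceil$. The constants $K,K_1,\dots,K_4,\kappa,\tau$ below depend only on $r$ and $\varepsilon$, and $C_*$ is chosen after them.

Since $d\le2rs$, Lemma 6 gives
$$H^2(P,\hat Q)\le\delta\triangleq(20rs\log n+8)/n$$
with probability at least $0.98$. Condition on such a pilot. By increasing $C_*$, we can make $\delta s^{r-1}$ arbitrarily small, uniformly in $s$.

Write $\hat Q=\sum_jw_j\nu^j$, where the $\nu^j$ are strictly positive product distributions. In Steps 1–4, fix a component $\nu=\nu^j$ with $w_j\ge\alpha$. Expectations in these steps are under $\nu$.

*Step 1: typical points.* We construct from $\hat Q$ a set $G_0$ with $\nu(G_0)\ge1-2\alpha$ such that every $x\in G_0$ satisfies
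$$\nu_i(x_i)\ge\frac\alpha s\ \text{ for all }i,\qquad \mathbb E_z\Big[\Big(\frac{\hat Q(x_{S'},z)}{\nu(x_{S'},z)}\Big)^{3/4}\Big]\le K\ \text{ for }S'\subseteq S,\ |S|\le r. \tag{7}$$
Here $z$ ranges over the coordinates outside $S$, and the coordinates in $S\setminus S'$ are summed out.

The first condition removes mass at most $\alpha$. For the second, take any component $\nu'$ of $\hat Q$ and put
$$\rho_i=\nu'_i/\nu_i,\qquad \lambda_i=1-\mathbb E\rho_i^{3/4}=\mathbb E\big[\tfrac34\rho_i+\tfrac14-\rho_i^{3/4}\big],\qquad\lambda=\sum_i\lambda_i .$$
The last integrand is nonnegative, and it is at least $\rho_i/4$ when $\rho_i\ge16$. For $y=16r(1+\lambda)/\alpha$, it follows that $\nu(\max_i\rho_i>y)\le4\lambda/y\le\alpha/r$. Remove these points, for each of the $r$ components.

On the remaining points, $\nu'$ contributes at most
$$y^r\prod_{i\notin S}(1-\lambda_i)\le y^re^{r-\lambda}$$
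to the expectation in (7). This is bounded uniformly in $\lambda\ge0$. Subadditivity of the power $3/4$ proves (7).

*Step 2: tests of order $r$.* Let $K_1=(2rK)^{4/3}$. For $x\in G_0$ and $|S|=r$, define
$$R(x_S)=\{z:\hat Q(x_{S\setminus i},z)\le K_1\nu(x_{S\setminus i},z)\text{ for all }i\in S\},\qquad B(x_S)=\{x_S\}\times R(x_S).$$
By (7) and Markov's inequality, $\nu(R(x_S))\ge1/2$.

Accept $B(x_S)$ if its count in the second sample is at least $n\alpha\nu(x_S)/32$. Let $G$ consist of the points of $G_0$ that pass all their tests.

Over all components there are at most $rs^r$ tests, and each has $n\nu(x_S)\ge C_*\alpha^r\log s$. For large $C_*$, Chernoff's bounds show that with probability at least $0.98$,

- every test with $P(B(x_S))\ge\alpha\nu(x_S)/16$ accepts;
- every test with $P(B(x_S))\le\alpha\nu(x_S)/64$ rejects.

Condition on this event.

Put $f=\sqrt{P/\nu}$ and $g=\sqrt{\hat Q/\nu}$. Then $g\ge\sqrt\alpha$ and $\mathbb E(f-g)^2\le\delta$. The indicator $\xi$ of $\{P<\alpha\nu/4\}$ therefore has $\mathbb E\xi\le4\delta/\alpha$. If $\mathbb E[\xi\mid x_S]\le1/4$, then $P(B(x_S))\ge\alpha\nu(x_S)/16$, and the test accepts.

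Let $\xi=\sum_{S'}\xi_{S'}$ be the orthogonal Hoeffding decomposition under $\nu$. Since $\mathbb E[\xi\mid x_S]=\sum_{S'\subseteq S}\xi_{S'}(x)$, the Cauchy–Schwarz inequality gives
$$\mathbb E\max_{|S|=r}\mathbb E[\xi\mid x_S]^2\le2^r\sum_{S'}\mathbb E\xi_{S'}^2=2^r\,\mathbb E\xi .$$
Thus $\nu(G_0\setminus G)\le2^{r+6}\delta/\alpha\le\alpha$, and $\nu(G)\ge1-3\alpha$.

*Step 3: a surviving component.* Write $P=\sum_hP^h$ as a sum of at most $r$ nonzero weighted product distributions. Factor
$$f_h\triangleq\sqrt{P^h/\nu}=c_h\prod_iu_{h,i}(x_i),\qquad u_{h,i}\ge0,\quad\mathbb Eu_{h,i}=1 .$$
Then $\max_hf_h\le f\le\sum_hf_h$.

Let $x\in G_0$ and $|S|\le r-1$. For large $C_*$,
$$\mathbb E[(f-g)^2\mid x_S]\le\delta(s/\alpha)^{r-1}\le\alpha/4 .$$
Together with (7) and Minkowski's inequality, this gives
$$\mathbb E[f\mid x_S]\ge\sqrt\alpha/2,\qquad \mathbb E[f^{3/2}\mid x_S]\le K_2\triangleq(K^{2/3}+1)^{3/2}. \tag{8}$$
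Put $a_h(x_S)=\mathbb E[f_h\mid x_S]=c_h\prod_{i\in S}u_{h,i}(x_i)$, and let $h(x_S)$ be the first index maximizing it. By (8), the maximum lies in $[\kappa,K_2]$, where $\kappa=\sqrt\alpha/(2r)$.

Choose $\tau\in(0,1)$ with $\tau K_2<\kappa$ and $r\tau^2(2K_1+1)\le\alpha/64$. Say that $i$ *kills* $h$ if $u_{h,i}(x_i)<\tau$. If some $i\in S$ kills $h$, then $a_h(x_S)\le\tau K_2<\kappa$. Hence no element of $S$ kills $h(x_S)$.

Start from $S=\emptyset$. While $|S|<r$ and some coordinate kills $h(x_S)$, add the first such coordinate to $S$. We claim that for $x\in G$ this procedure stops with $|S|\le r-1$.

Otherwise $|S|=r$, and every component $h$ is killed by some $i\in S$. Let $p_{h,i}$ be the normalized $i$-th marginal of $P^h$. Since $\mathbb E\sqrt{p_{h,i}/\nu_i}\le1$, we have $p_{h,i}(x_i)\le\tau^2\nu_i(x_i)$. Let $B_i$ be the set $B(x_S)$ with coordinate $i$ left free. Then
$$P(B_i)\le2\hat Q(B_i)+2\delta\le(2K_1+1)\,\nu(x_{S\setminus i}).$$
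Consequently,
$$P^h(B(x_S))=p_{h,i}(x_i)P^h(B_i)\le\tau^2(2K_1+1)\,\nu(x_S).$$
Summing over $h$ gives $P(B(x_S))\le\alpha\nu(x_S)/64$. The test then rejects, which contradicts $x\in G$.

*Step 4: a negative moment.* Call an assignment $x_S$ with $|S|\le r-1$ *visited* if it occurs in the procedure for some point of $G_0$. Define
$$\phi(u)=u^{3/2}-1-\tfrac32(u-1)\ge0 .$$
For visited $x_S$ and $h=h(x_S)$, equation (8) gives
$$\sum_{i\notin S}\mathbb E\phi(u_{h,i})\le\prod_{i\notin S}\big(1+\mathbb E\phi(u_{h,i})\big)=\frac{\mathbb E[f_h^{3/2}\mid x_S]}{a_h(x_S)^{3/2}}\le K_3\triangleq K_2\kappa^{-3/2}. \tag{9}$$

This has two consequences. First, $\phi$ decreases on $[0,1]$, so $\sum_{i\notin S}\nu(u_{h,i}<\tau)\le K_3/\phi(\tau)$. By induction on $|S|$,
$$\sum_{x_S\text{ visited}}\nu(x_S)\le\sum_{l=0}^{r-1}\big(K_3/\phi(\tau)\big)^l. \tag{10}$$

Second, there is $C_\tau$ such that
$$u^{-4}\mathbb 1\{u\ge\tau\}\le1-4(u-1)+C_\tau\phi(u)\qquad\text{for all }u\ge0.$$
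This is clear for $u<\tau$. For $u\ge\tau$, the function $u^{-4}-1+4(u-1)$ vanishes to second order at $1$ and grows linearly. The function $\phi$ is positive away from $1$, has $\phi''(1)>0$, and grows faster than linearly. Their ratio is therefore bounded.

By independence and (9),
$$\mathbb E\big[f_h^{-4}\,\mathbb 1\{\text{no coordinate kills }h\}\mid x_S\big]\le\kappa^{-4}e^{C_\tau K_3}.$$
By Step 3, the procedure for each $x\in G$ stops at a visited assignment whose component is not killed. Summing with (10) gives
$$\sum_{x\in G}\frac{\nu(x)^3}{P(x)^2}=\mathbb E[f^{-4}\mathbb 1_G]\le K_4. \tag{11}$$

*Step 5: the estimator.* Let $G_j$ be the set constructed for $\nu^j$. The estimator is the normalization of
$$\tilde P=\sum_{j:\,w_j\ge\alpha}w_j\nu^j\,\mathbb 1_{G_j},$$
and is arbitrary if $\tilde P=0$. We have $\tilde P\le\hat Q$, and the mass of $\tilde P$ is at least $1-(r+3)\alpha$. By (11) and convexity of the cube, $\sum_x\tilde P^3/P^2\le K_4$.

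Split $\Delta=\sum_x(\tilde P-P)^2/P$ into two parts. The points with $\tilde P\le4P$ contribute at most
$$3\|\tilde P-P\|_1\le3(r+3)\alpha+6\sqrt\delta .$$
The other points satisfy $\hat Q>4P$, so their $\hat Q$-mass is at most $4\delta$. By the Cauchy–Schwarz inequality, they contribute at most $2\sqrt{K_4\delta}$.

For large $C_*$, we obtain $\Delta\le\varepsilon/4$, and (6) gives loss at most $\varepsilon$. The two events on which we conditioned hold together with probability at least $0.96$. ∎
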